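# Sufficiency of Euler-Lagrange Conditions at Arbitrarily High Order: Convex and Monotone Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which costs the Euler-Lagrange conditions of higher order Lagrange problems are sufficient for a global minimum. First, the integral of a $C^2$ function $L(x)$ is minimized subject to $|x^{(m)}|\le r$ and to convex endpoint constraints on each derivative of order less than $m$. For scalar $x$, sufficiency for all such data and infinitely many $m$ holds exactly when $L$ is convex, or is monotone with no critical points other than global minima. No finite set of orders forces this alternative. For vector $x$, any one order $m\ge2$ forces convexity. Next, the Euler-Poisson equation of a smooth Lagrangian augmented by $\frac\nu2|x^{(m)}|^2$ is shown to be sufficient on all intervals, for all $\nu>0$ and infinitely many $m$, exactly when the original functional is convex under fixed endpoint data. For potentials on the unit ball with gradient bounded by one, the largest uniform concavity in one direction that is compatible with sufficiency at order $m$ is $(2\sqrt2+o(1))4^{-m}$.

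*2020 Mathematics Subject Classification.* 49K21; 49K05; 34A60; 41A44

*Keywords.* higher order, Euler-Lagrange, Euler-Poisson, endpoint constraints, convexity

## 1. Introduction

Sufficient conditions of optimality for control problems and differential inclusions usually combine an adjoint relation with a convexity hypothesis, as in the theorem of Mangasarian [14]. In a problem of order $m$ the extremals depend on $2m$ vector parameters. It is therefore natural to expect that the convexity hypothesis becomes harder to dispense with as $m$ grows.

In the paper [13], Mahmudov obtains sufficient conditions for Lagrange problems with $m$th-order differential inclusions and a separate endpoint constraint on each derivative. From them he deduces the sufficiency of the Euler-Poisson equation. The integrand is required to be convex, or to lie above its tangent planes along the trajectory. This requirement is the same for every $m$.

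In the papers [7], [8], control problems all of whose extremals are optimal are characterized by generalized invexity. These criteria concern one problem with given constraints and assert the existence of an auxiliary kernel. They do not identify the integrands for which such a kernel exists.

The papers [2], [10] derive rigidity from the absence of conjugate points, for equations of second order under assumptions of compact support or compactness. The paper [6] shows in finite dimensions that quasiconvexity of separable sums is close to convexity.

The papers [11], [15] treat functions with bounded $m$th derivative and prescribed interpolation data, whose envelopes are described by perfect splines. For fixed endpoints, the special role of strictly monotone costs below is essentially a consequence of this classical theory.

In the papers [4], [12], the clamped eigenvalue problem of order $2m$ is studied as $m\to\infty$. On $[-1,1]$ the first eigenvalue is asymptotic to $\sqrt2\,(2m)!$ and the profile $(1-t^2)^m$ dominates. We borrow this idea; for Gaussian limits of splines see also [5].

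In the present paper we ask which integrands make the conditions of [13] sufficient *at arbitrarily high order*. We have not found this question in the literature. The material is arranged in the following way.

In Section 2 we state the problem $(P_m)$, in which the cost depends on the state alone and the right-hand side of the inclusion is a ball. We show that certain of its feasible sets collapse to a segment as $m\to\infty$.

In Section 3 we determine the costs for which all extremals of $(P_m)$ are optimal, for all data and infinitely many $m$. In the scalar case they are the convex functions and the monotone functions whose critical points are global minima. We also show that finitely many orders never force this conclusion, and we treat the vector case for $m\ge 2$.

In Section 4 we prove a converse of the sufficiency theorem for the Euler-Poisson equation, where the monotone alternative disappears. We then measure the concavity that one order tolerates. The asymptotics is exact for potentials on a ball, and two-sided exponential bounds are obtained for potentials on the whole space.

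## 2. Notations and preliminaries

We write $\mathcal P_{m-1}$ for the polynomials of degree less than $m$, and $\|\cdot\|_p$ for the norm of $L^p$. The space $W_0^{m,2}$ consists of the functions in $W^{m,2}$ whose derivatives of order less than $m$ vanish at both ends of the interval.

Let $L\in C^2(\mathbb R^n)$, let $r>0$, and let $M_k,Q_k\subset\mathbb R^n$ be nonempty convex sets. The problem $(P_m)$ is

$$\text{minimize } J[x]=\int_0^1L(x(t))\,dt,\tag{1}$$

$$x^{(m)}(t)\in F\equiv\{v:|v|\le r\},\quad\text{a.e. }t\in[0,1],\tag{2}$$

$$x^{(k)}(0)\in M_k,\quad x^{(k)}(1)\in Q_k,\quad k=0,\dots,m-1,\tag{3}$$

where $x\in W^{m,\infty}$. An affine change of time only rescales the data, so any other interval may be used. In this setting the conditions of [13, Corollaries 3.5 and 3.7], without their convexity hypotheses, take the following form.

**Definition 2.1.** *A feasible $\tilde x$ is an extremal if there is $p\in C^m([0,1],\mathbb R^n)$ such that, for $k=0,\dots,m-1$,*

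(i) $(-1)^mp^{(m)}=-\nabla L(\tilde x)$;

(ii) $(-1)^{k+1}\langle p^{(k)}(0),y-\tilde x^{(m-1-k)}(0)\rangle\ge0$ *for all* $y\in M_{m-1-k}$;

(iii) $(-1)^{k}\langle p^{(k)}(1),y-\tilde x^{(m-1-k)}(1)\rangle\ge0$ *for all* $y\in Q_{m-1-k}$;

(iv) $\langle p,\tilde x^{(m)}\rangle=r|p|$ *a.e.*

*We write $L\in\mathcal S_m$ if every extremal is globally optimal for all $r,M_k,Q_k$. We write $L\in\mathcal S_m^0$ if this holds for all $r$ and all one-point sets $M_k,Q_k$.*

Integration by parts on an interval $[\alpha,\beta]$ gives

$$\int_\alpha^\beta\langle(-1)^{m+1}p^{(m)},w\rangle\,dt=-\int_\alpha^\beta\langle p,w^{(m)}\rangle\,dt+\sum_{k=0}^{m-1}(-1)^k\langle p^{(k)},w^{(m-1-k)}\rangle\Big|_\alpha^\beta.\tag{4}$$

Let $\tilde x$ be an extremal, $x$ a feasible trajectory, and $w=x-\tilde x$. By (ii)–(iv), the function $-\langle p,w^{(m)}\rangle$ and each of the $2m$ boundary terms in (4) on $[0,1]$ are nonnegative. Let $\Lambda$ be the measure with this density, together with atoms at $0$ and $1$ equal to the sums of the respective boundary terms. Then

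$$J[x]-J[\tilde x]=\Lambda([0,1])+\int_0^1D(\tilde x,w)\,dt,\tag{5}$$

where $D(y,w)=L(y+w)-L(y)-\langle\nabla L(y),w\rangle$. In particular, convex functions belong to every $\mathcal S_m$, as proved in [13].

The next lemma is a standard multiplier rule.

**Lemma 2.2.** *If a polynomial of degree less than $m$ is feasible, then every local minimizer of $(P_m)$ in the uniform norm is an extremal.*

*Proof.* Let $\mathcal C$ be the set of solutions of (2). Write (3) as $jx\in E$, where $jx\in\mathbb R^{2mn}$ collects the endpoint derivatives. A local minimizer $\tilde x$ minimizes $\ell(x)=\int\langle\nabla L(\tilde x),x\rangle\,dt$ over the convex feasible set. The convex function

$$z\mapsto\inf\{\ell(x):x\in\mathcal C,\ jx-z\in E\}$$

is therefore finite at zero. It is less than $+\infty$ near zero, since a small Hermite interpolant can be added to the feasible polynomial. Hence it has a subgradient $\lambda$ at zero [16, Theorems 7.2 and 23.4], that is,

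$$\ell(x-\tilde x)\ge\langle\lambda,jx-e\rangle,\qquad x\in\mathcal C,\ e\in E.$$

Solve (i) with $(-1)^kp^{(k)}(1)$ equal to the component of $\lambda$ that multiplies $x^{(m-1-k)}(1)$. Take $e=j\tilde x$ and let $x-\tilde x$ range over the polynomials of degree less than $m$. By (4), the remaining components of $\lambda$ are $(-1)^{k+1}p^{(k)}(0)$. Now the choice $x=\tilde x$ gives (ii) and (iii). The choice $e=j\tilde x$ gives $\int\langle p,x^{(m)}-\tilde x^{(m)}\rangle\,dt\le0$ for all $x\in\mathcal C$, which is (iv). □

**Lemma 2.3.** *Let $\Phi\in C^2(\mathbb R)$, $\Phi'(0)=0$ and $\Phi''(0)<0$. There are $a_-<0<a_+$ and $\delta>0$, depending only on $\Phi$, with the following property. Suppose that the feasible set $\mathcal F$ of $(P_m)$ is compact in the uniform norm and contains a polynomial of degree less than $m$. Suppose also that $a(\cdot)$ maps $\mathcal F$ continuously onto $[a_-,a_+]$ and that*

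$$|c_1J[x]-c_2-\Phi(a(x))|\le\delta,\qquad x\in\mathcal F,$$

*for some $c_1>0$ and $c_2\in\mathbb R$. Then $(P_m)$ has an extremal that is not optimal.*

*Proof.* Choose $a_\pm$ so that $\Phi$ increases on $[a_-,0]$ and $\Phi(a_+)<\Phi(a_-)<\Phi(0)$. Let $2\delta$ be smaller than both gaps. If $\tilde x$ minimizes $J$ on $\{a(x)\le0\}$, then $c_1J[\tilde x]-c_2$ is within $\delta$ of $\Phi(a_-)$. Thus $a(\tilde x)<0$, so $\tilde x$ is a local minimizer on $\mathcal F$ and, by Lemma 2.2, an extremal. Every $x$ with $a(x)=a_+$ has smaller cost. □

We use three classical facts of approximation theory [9]. On an interval of length $d$, every real $y\in C^l$ satisfies

$$\|y\|_\infty\ge\frac2{l!}\Big(\frac d4\Big)^l\min|y^{(l)}|.\tag{6}$$

If $y\in C^l$, possibly vector-valued, vanishes at the $l$ Chebyshev nodes of the interval, then

$$\|y\|_\infty\le\frac2{l!}\Big(\frac d4\Big)^l\max|y^{(l)}|.\tag{7}$$

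Finally, by Jackson's theorem, a Lipschitz function $y$ on $[-1,1]$ is at uniform distance at most $C\operatorname{Lip}(y)/m$ from $\mathcal P_{m-1}$.

On $[-1,1]$ put $g_m(t)=(1-t^2)^m$. Then

$$b_m:=\int_{-1}^1g_m\,dt=\frac{2^{2m+1}(m!)^2}{(2m+1)!}\sim\sqrt{\frac\pi m},\qquad\|g_m^{(m)}\|_2^2=(2m)!\,b_m.\tag{8}$$

The next lemma expresses the dominance of $g_m$, observed in [4], [12], in a form suited to the inclusion (2).

**Lemma 2.4.** *For real $h\in W_0^{m,2}(-1,1)$ put $a_m(h)=b_m^{-1}\int h\,dt$. Then*

$$a_m(h)^2\le\frac{\|h^{(m)}\|_2^2}{(2m)!\,b_m},\qquad\int_{-1}^1\frac{(h-a_m(h)g_m)^2}{g_m}\,dt\le\frac{\|h^{(m)}\|_2^2}{(2m+1)!}.\tag{9}$$

*Let $m\ge2$, $R>0$, $r=2^{m-1}m!\,b_mR$ and $\mathcal H_m=\{h\in W_0^{m,2}:|h^{(m)}|\le r\}$. Then $a_m(\mathcal H_m)=[-R,R]$, and every $h\in\mathcal H_m$ satisfies*

$$\|h-a_m(h)g_m\|_1\le\tfrac12b_m^2R,\qquad\|h\|_\infty\le\tfrac12m\,b_mb_{m-1}R.\tag{10}$$

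*Proof.* Let $P_k$ be the Legendre polynomials. For $k\ge m$ put $h_k=g_mP_k^{(m)}$ and $\mu_k=(k+m)!/(k-m)!$. The orthogonality relations of the associated Legendre functions read

$$\int_{-1}^1\frac{h_kh_l}{g_m}\,dt=\int_{-1}^1h_kP_l^{(m)}\,dt=\mu_k\|P_k\|_2^2\,\delta_{kl}.$$

Integration by parts gives $h_k^{(m)}=(-1)^m\mu_kP_k$. Since $h^{(m)}$ is orthogonal to $\mathcal P_{m-1}$, we have $h=\sum_{k\ge m}c_kh_k$ in $W^{m,2}$. The term with $k=m$ is $a_m(h)g_m$, because $\int h_k\,dt=0$ for $k>m$. Bessel's inequality and (8) give the first estimate in (9). The second follows from orthogonality and Fatou's lemma, since $\int h_k^2/g_m\,dt=\|h_k^{(m)}\|_2^2/\mu_k$ and $\mu_k\ge(2m+1)!$ for $k>m$.

The Chebyshev polynomial $U_m$ of the second kind has leading coefficient $2^m$ and norm $\|U_m\|_1=2$, and $\operatorname{sgn}U_m$ is orthogonal to $\mathcal P_{m-1}$ [9]. Consequently, on $\mathcal H_m$,

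$$\Big|\int h\,dt\Big|=\frac1{2^mm!}\Big|\int h^{(m)}U_m\,dt\Big|\le b_mR,$$

with equality for the elements with $h^{(m)}=\pm r\operatorname{sgn}U_m$. As $\mathcal H_m$ is convex, $a_m(\mathcal H_m)=[-R,R]$.

The Cauchy-Schwarz inequality and (9) give

$$\|h-a_m(h)g_m\|_1\le r\sqrt{2b_m/(2m+1)!}.$$

Applied with $m-1$ to $h'$, whose integral is zero, they give

$$2\|h\|_\infty\le\|h'\|_1\le r\sqrt{2b_{m-1}/(2m-1)!}.$$

By (8), these are the estimates (10). □

## 3. Costs for which the conditions of optimality for $(P_m)$ are sufficient

We begin with an auxiliary statement which allows the right-hand side of the adjoint equation to be decreased without changing the signs used in (ii)–(iv). The count of zeros in its proof is the usual one in Hermite-Birkhoff interpolation [1].

For real functions on $[\alpha,\beta]$, write $q\prec_cp$ if $q^{(k)}(t)$ lies between $0$ and $c\,p^{(k)}(t)$ for each *basic* pair $(t,k)$. The basic pairs are $(t,0)$ with $t\in[\alpha,\beta]$, and $(\alpha,k)$, $(\beta,k)$ with $0\le k<m$.

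**Lemma 3.1.** *Let $p\in C^m[\alpha,\beta]$ and $f=(-1)^{m+1}p^{(m)}\ge0$. For every continuous $\varphi$ with $0\le\varphi\le f$ there is $q\in C^m[\alpha,\beta]$ such that*

$$(-1)^{m+1}q^{(m)}=\varphi,\qquad q\prec_{2^m}p,\qquad\|q^{(k)}\|_\infty\le(\beta-\alpha)^{m-1-k}\|\varphi\|_1\quad(0\le k<m).$$

*Proof.* Identify a pair $(t,k)$, $0\le k<m$, with the functional $y\mapsto y^{(k)}(t)$. Call a set of pairs *admissible* if, together with $(t,k)$ where $\alpha<t<\beta$ and $k\ge1$, it contains $(t,k-1)$. Its *rank* is its rank on $\mathcal P_{m-1}$. Let $Z(y)$ be the largest admissible set that annihilates $y$.

First we find $p_1\in p+\mathcal P_{m-1}$ such that $p_1\prec_{2^m}p$ and $Z(p_1)$ has rank $m$. Suppose that $Z(y)$ has smaller rank, and let $P\in\mathcal P_{m-1}\setminus\{0\}$ be annihilated by it. Every zero of $y$ then has multiplicity less than $m$, and $P$ vanishes there with at least the same multiplicity. So $P/y$ extends continuously to $[\alpha,\beta]$.

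Consider the quotients $P^{(k)}(t)/y^{(k)}(t)$ over the pairs $(t,k)\notin Z(y)$ for which $Z(y)\cup\{(t,k)\}$ is admissible. They are the values of the extended function $P/y$, together with finitely many endpoint quotients. Hence one of them, $\theta\ne0$, has largest modulus. Put $y_1=y-P/\theta$. Then $y_1\prec_2y$, and $Z(y_1)$ contains both $Z(y)$ and a pair that does not annihilate $P$. Thus the rank increases. Starting from $p$, we reach $p_1$ in at most $m$ steps.

Next choose an admissible $Z\subset Z(p_1)$ with $m$ elements and rank $m$. If $Z(p_1)$ has at least $m$ interior pairs, any admissible choice of $m$ of them will do, by Hermite interpolation. Otherwise the interior pairs are independent, and we complete them by endpoint pairs. For continuous $\psi$, let $T\psi$ be the unique solution of $(-1)^{m+1}y^{(m)}=\psi$ annihilated by $Z$. The operator $T:C\to C^m$ is linear and continuous, and $Tf=p_1$. We put $q=T\varphi$.

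Suppose that $y$ is annihilated by a finite admissible set with $e_k$ pairs of order $k$, where $e_m=0$. Then, for $k\le m$, the derivative $y^{(k)}$ has at least $e_0+\dots+e_k-k$ distinct zeros. For the induction step, include among the zeros of $y^{(k-1)}$ all interior points that carry a pair of order $k$. The zeros given by Rolle's theorem then differ from the $e_k$ prescribed ones.

If $\ell\notin Z$ is a basic pair, then $Z\cup\{\ell\}$ is admissible and has $m+1$ elements. The count with $k=m$ shows that $\ell(T\psi)\ne0$ whenever $\psi>0$ everywhere. Thus $\ell(T\psi)$ has one sign on this convex cone, and weakly the same sign for all $\psi\ge0$. Applying this to $\varphi$ and $f-\varphi$, we get $q\prec_1p_1$, and so $q\prec_{2^m}p$.

Finally, $Z$ has at least $k+1$ pairs of order at most $k$ for each $k<m$, since otherwise it would annihilate a nonzero polynomial of degree at most $k$. By the same count, each $q^{(k)}$ with $k<m$ has a zero. Successive integration gives the stated bounds. □

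Now we can prove the main result on the problem $(P_m)$.

**Theorem 3.2.** *Let $n=1$ and $L\in C^2(\mathbb R)$. The following assertions are equivalent:*

(a) *$L\in\mathcal S_m$ for every $m\ge1$;*

(b) *$L\in\mathcal S_m^0$ for infinitely many $m$;*

(c) *$L$ is convex, or $L$ is monotone and every zero of $L'$ is a point of global minimum.*

*In the monotone case every extremal $\tilde x$ satisfies $L(\tilde x(t))\le L(x(t))$ for all feasible $x$ and all $t$.*

*Proof.* Clearly (a) implies (b). All three assertions are invariant under the reflection $y\mapsto-y$.

Assume (c). The convex case follows from (5), so let $L'\ge0$. Let $\tilde x$ be an extremal, $x$ feasible, and $w=x-\tilde x$. For continuous $\varphi$ with $0\le\varphi\le L'(\tilde x)$, use (4) with the function $q$ of Lemma 3.1 in place of $p$. All terms on the right are nonnegative, so $\int\varphi w\,dt\ge0$. Hence $w(t)\ge0$ wherever $L'(\tilde x(t))>0$. At all other times $\tilde x(t)$ minimizes $L$. This proves the pointwise inequality and (a).

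It remains to deduce (c) from (b), which we do in three steps.

*Step 1. Critical points of $L$ are global minima.* Suppose that $L'(y)=0$ and $L(z)<L(y)$. For its own endpoint data and any $r$, the constant $\tilde x\equiv y$ is an extremal with $p\equiv0$. Take a smooth $x$ with values between $y$ and $z$, equal to $y$ near the endpoints and to $z$ outside a sufficiently small set. It has smaller cost and is feasible for large $r$, contrary to (b).

*Step 2. A Gaussian test.* Put $g(s)=e^{-s^2}$. We claim that for every bounded Lipschitz function $\gamma$ on $\mathbb R$,

$$\int_{\mathbb R}L'(\gamma)g\,ds=0\quad\Longrightarrow\quad\int_{\mathbb R}L''(\gamma)g^2\,ds\ge0.\tag{11}$$

Otherwise Lemma 2.3 applies to

$$\Phi(a)=\int_{\mathbb R}[L(\gamma+ag)-L(\gamma)]\,ds.$$

Write the resulting numbers as $a_\pm=a_0\pm R$. The function $t\mapsto(\gamma+a_0g)(\sqrt m\,t)$ has Lipschitz constant $O(\sqrt m)$. By Jackson's theorem, it is within $O(m^{-1/2})$ of some $\gamma_m\in\mathcal P_{m-1}$ on $[-1,1]$.

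Consider $(P_m)$ on $[-1,1]$, with the endpoint data of $\gamma_m$ and with $r$ as in Lemma 2.4. Its feasible set is the compact set $\gamma_m+\mathcal H_m$. By (8) and (10), all these trajectories take values in one bounded interval independent of $m$, on which $L$ is Lipschitz. Therefore, uniformly in $h\in\mathcal H_m$,

$$\sqrt m\,\big(J[\gamma_m+h]-J[\gamma_m]\big)=\int_{-\sqrt m}^{\sqrt m}\big[L(\gamma_m+a_m(h)g_m)-L(\gamma_m)\big]\Big(\frac s{\sqrt m}\Big)\,ds+O(m^{-1/2}).$$

We have $0\le g_m(s/\sqrt m)\le g(s)$ and $g_m(s/\sqrt m)\to g(s)$. By dominated convergence, the right-hand side equals

$$\Phi(a_0+a_m(h))-\Phi(a_0)+o(1),$$

uniformly for $a_m(h)\in[-R,R]$. Lemma 2.3 now gives a nonoptimal extremal for every sufficiently large $m$, contrary to (b).

*Step 3. The alternative.* Suppose that $L$ is neither convex nor monotone. Then $L'$ takes both signs, and by Step 1 its zero set is the set of global minimizers. This set is an interval, because an interior maximum between two minimizers is a critical point. So $L'<0$ on a half-line to its left and $L'>0$ on a half-line to its right.

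Choose $y_0$ with $L''(y_0)<0$. This point is not a minimizer, and after a reflection we may assume that $L'(y_0)<0$. Fix $c$ with $L'>0$ on $[c,\infty)$. For $y\ge c$, let $\sigma=\sigma(y)$ be the unique solution of

$$L'(y_0)\int_{-\infty}^\sigma g\,ds+L'(y)\int_\sigma^\infty g\,ds=0.\tag{12}$$

We claim that for some $y\ge c$,

$$L''(y_0)\int_{-\infty}^\sigma g^2\,ds+L''(y)\int_\sigma^\infty g^2\,ds<0.\tag{13}$$

This is clear if $L''(y)\le0$ for some $y\ge c$. Otherwise $L'$ increases on $[c,\infty)$, so $\sigma(y)\ge\sigma(c)$ and the first term of (13) is bounded above by a negative constant. Gaussian decay and (12) give

$$\int_\sigma^\infty g^2\,ds\le C\Big(\int_\sigma^\infty g\,ds\Big)^{3/2}\le C'L'(y)^{-3/2}.$$

Since

$$\int_c^\infty L''(y)L'(y)^{-3/2}\,dy\le2L'(c)^{-1/2}<\infty,$$

the second term of (13) takes arbitrarily small values. This proves the claim.

For this $y$, let $\gamma$ equal $y_0$ on $(-\infty,\sigma']$, equal $y$ on $[\sigma'+\eta,\infty)$, and be affine in between. The left-hand side of (12) is strictly decreasing in $\sigma$. Hence, by the intermediate value theorem, for small $\eta>0$ we can choose $\sigma'$ so that $\int L'(\gamma)g\,ds=0$, with $\sigma'\to\sigma$ as $\eta\to0$. For small $\eta$, (13) then contradicts (11). □

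For example, $2y+\sin y$ belongs to every $\mathcal S_m$. The function $\log(1+y^2)$ belongs to only finitely many $\mathcal S_m^0$, although its sole critical point is its global minimum.

To see that infinitely many orders are needed in (b), fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and to zero outside $[-2,2]$. For $0<\varepsilon\le1/8$ and $K\ge4$, define $L=L_{\varepsilon,K}$ by

$$L''=1-(1+\varepsilon)\zeta,\qquad L'(0)=2K,\qquad L(0)=0.$$

This function is neither convex nor monotone, and $K\le L'\le3K$ on $[-K,K]$. Moreover,

$$D(y,w)\ge-4\varepsilon\min\{w^2,|w|\}\ \text{ for all }y,\qquad D(y,w)\ge\frac{w^2}{20}\ \text{ for }|y|\ge3.\tag{14}$$

Indeed, $2D(y,w)/w^2$ is the mean of $L''(y+s\operatorname{sgn}w)$ with respect to the nonincreasing probability density $2(|w|-s)_+/w^2$ on $s\ge0$. The first bound follows at once. If $|y|\ge3$, the values of $s$ at which $L''\ne1$ lie in a subinterval of $[1,\infty)$ of length four. Their mass is at most four times that of $[0,1]$, hence at most $4/5$. So the mean is at least $1-\frac98\cdot\frac45=\frac1{10}$.

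**Theorem 3.3.** *For every $N$ and all sufficiently small $\varepsilon>0$, the function $L_{\varepsilon,4}$ belongs to $\mathcal S_1\cap\dots\cap\mathcal S_N$.*

*Proof.* Let $m\le N$, and let $\tilde x,p,w,\Lambda$ be as in (5). Constants below depend only on $N$. By (5) and (14), it suffices to prove that

$$\Lambda(I)+\int_ID(\tilde x,w)\,dt\ge0\tag{15}$$

for each component $I$ of $\{t\in[0,1]:|\tilde x(t)|<4\}$. Let $d$ be the length of $I$.

On $\bar I$ we have $(-1)^{m+1}p^{(m)}\ge4$, so $p$ has at most $m$ zeros there. By (iv), $\tilde x^{(m)}$ is constant, of modulus $r$, on a subinterval of length at least $d/(m+1)$. Hence $rd^m\le C$ by (6). Taylor's formula and the equivalence of norms on $\mathcal P_{m-1}$ now give $|\tilde x'|\le C/d$ on $I$.

An endpoint of $I$ that belongs to $I$ is $0$ or $1$. Call any other endpoint an *exit*; there $|\tilde x|=4$. Let $G$ be the set, possibly empty, of points of $I$ within distance $cd$ of an exit, where $c\in(0,1/3)$ is so small that $|\tilde x|\ge3$ on $G$. Choose a smooth $\chi:\bar I\to[0,1]$ that vanishes near the exits, equals one on $I\setminus G$, and satisfies $|\chi^{(k)}|\le Cd^{-k}$ for $k\le m$.

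For continuous $\varphi$ with $0\le\varphi\le1$, take $q$ from Lemma 3.1 on $\bar I$ and use (4) with $\chi q$ in place of $p$. The right-hand side lies between $0$ and $2^m\Lambda(I)$. The function $(-1)^{m+1}(\chi q)^{(m)}-\chi\varphi$ vanishes outside $G$ and is bounded by $C\|\varphi\|_1/d$. Thus

$$\Big|\int_I\varphi\chi w\,dt\Big|\le2^m\Lambda(I)+A\|\varphi\|_1,\qquad A:=\frac Cd\int_G|w|\,dt.$$

Let $\varphi$ approach the indicator functions of the two sets $\{\pm\chi w>A\}$. We obtain

$$\int_I(\chi|w|-A)_+\,dt\le2^{m+1}\Lambda(I).$$

Since $\min\{w^2,|w|\}\le4A^2+2(|w|-A)_+$ and $dA^2\le C\int_Gw^2\,dt$, it follows that

$$\int_{I\setminus G}\min\{w^2,|w|\}\,dt\le C\Big(\Lambda(I)+\int_Gw^2\,dt\Big).$$

Together with (14), this gives (15) as soon as $80C\varepsilon\le1$. □

For vector trajectories the endpoint sets give more freedom, and no passage to high order is needed.

**Theorem 3.4.** *Let $n\ge2$, $m\ge2$ and $L\in C^2(\mathbb R^n)$. Then $L\in\mathcal S_m$ if and only if $L$ is convex.*

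*Proof.* By (5), only necessity needs proof. Suppose that $\langle L''(y_0)e,e\rangle<0$. Choose $v\ne0$ orthogonal to $\nabla L(y_0)$. After perturbing $e$, we may assume that $e$ and $v$ are independent. Put

$$h(t)=(1-2t)e+v,\qquad\Phi(a)=\int_0^1L(y_0+ah)\,dt.$$

Then $\Phi'(0)=0$, and $\Phi''(0)<0$ if $v$ is short enough. With $a_\pm$ from Lemma 2.3, set

$$M_0=y_0+[a_-,a_+]h(0),\qquad M_1=\mathbb Re,\qquad Q_0=y_0+\mathbb Rh(1).$$

Let the other $M_k$ be $\{0\}$ and the other $Q_k$ be $\mathbb R^n$. The trajectories $y_0+ah$, $a\in[a_-,a_+]$, are feasible.

Any feasible $x$ satisfies $x(0)=y_0+ah(0)$, $x'(0)=be$ and $x(1)=y_0+ch(1)$ for some $a,b,c$. By Taylor's formula, $|x(t)-x(0)-tx'(0)|\le r$. At $t=1$ this reads

$$|(c-a)v-(a+b+c)e|\le r.$$

So $b=-2a+O(r)$ and $\|x-y_0-ah\|_\infty=O(r)$. The feasible set is compact by the Arzelà-Ascoli theorem, and $J[x]=\Phi(a)+O(r)$ on it. For small $r$, Lemma 2.3 gives a nonoptimal extremal. □

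## 4. Applications of the high order limit to calculus of variations

Fix $k\ge0$ and a Lagrangian $L\in C^{k+2}((\mathbb R^n)^{k+1}\times\mathbb R)$. For $m>k$ and $\nu>0$, consider the problem

$$(P_V)\qquad\text{minimize }\int_\alpha^\beta\Big[\frac\nu2|x^{(m)}|^2+L(x,x',\dots,x^{(k)},t)\Big]\,dt$$

over $x\in W^{m,2}$ with prescribed endpoint derivatives of order less than $m$. Its Euler-Poisson equation is

$$(-1)^m\nu x^{(2m)}+E_L[x]=0,\qquad E_L[x]=\sum_{j=0}^k(-1)^j\frac{d^j}{dt^j}\frac{\partial L}{\partial x^{(j)}}.\tag{16}$$

We call (16) *sufficient* if, on every compact interval, each of its $C^{2m}$ solutions is globally optimal for its own endpoint data.

**Theorem 4.1.** *In every dimension $n$, the following assertions are equivalent:*

(a) *equation (16) is sufficient for all $m>k$ and all $\nu>0$;*

(b) *for infinitely many $m$, equation (16) is sufficient for all $\nu>0$;*

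(c) *on every compact interval, $\int L\,dt$ is convex on each set of $C^k$ curves with prescribed endpoint derivatives of order less than $k$.*

*If $k=0$ and $L=L(x)$, then (c) means that $L$ is convex, and it is enough to take $\nu=1$ in (b).*

*Proof.* Under (c), the functional of $(P_V)$ is convex on its feasible set, so its critical points are minimizers. Thus (c) implies (a), which implies (b).

Suppose that (c) fails. After an affine change of time, it fails on $[-1,1]$. The second variation $\delta^2(\gamma,h)$ of $\int L\,dt$ is then negative at some $\gamma\in C^k$ in some direction $h\in W_0^{k,2}$. By density, we may assume that $\gamma$ is a polynomial and $h\in C_c^\infty(-1,1)$. We now work on $[-4,4]$, extend $h$ by zero, and put

$$\nu=\frac{(5/2)^{2m}}{(2m)!}.$$

This weight is large enough to keep a solution of (16) close to $\gamma$, and small enough to leave a direction of negative second variation.

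Let $|E_L[\gamma+y]|\le C$ for $y$ in the closed unit ball of $C^{2k}[-4,4]$. For such $y$, let $z$ be the solution of

$$(-1)^m\nu z^{(2m)}=-E_L[\gamma+y]$$

for which $z^{(2k)}$ vanishes at the $2m-2k$ Chebyshev nodes and $z^{(i)}(0)=0$ for $i<2k$. By (7),

$$\|z^{(2k)}\|_\infty\le\frac{2\cdot2^{2m-2k}}{(2m-2k)!}\,\frac C\nu\le2C(2m)^{2k}\Big(\frac45\Big)^{2m}.$$

The map $y\mapsto z$ is continuous and compact, and for large $m$ it sends the ball into itself. Also $\gamma^{(2m)}=0$ for large $m$. Schauder's theorem therefore gives solutions $x_m$ of (16) with $x_m\to\gamma$ in $C^{2k}$.

Let $\eta_m(t)=g_m(t/3)/(3b_m)$ on $[-3,3]$, extended by zero. These functions belong to $W^{m,2}(\mathbb R)$ and form an approximate identity. So $h_m=h*\eta_m$ belongs to $C_c^\infty(-4,4)$ and tends to $h$ in $C^k$. By Young's inequality and (8),

$$\nu\|h_m^{(m)}\|_2^2\le\nu\|h\|_1^2\,\|\eta_m^{(m)}\|_2^2=\frac{\|h\|_1^2}{3b_m}\Big(\frac56\Big)^{2m}\longrightarrow0.$$

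The second variation of $(P_V)$ at $x_m$ in the direction $h_m$ thus tends to $\delta^2(\gamma,h)<0$. Hence $x_m$ is not optimal for any large $m$, and (b) fails.

For $L=L(x)$, constant curves show that (c) is convexity of $L$, and a dilation of time reduces any $\nu$ to one. □

From now on let $L=L(x)$ and $\nu=1$. For an open set $\Omega\subset\mathbb R^n$, let $\mathcal V_m(\Omega)$ be the class of $L\in C^2(\Omega)$ for which (16) is sufficient when solutions and competitors take values in $\Omega$. By dilation of time, this class is closed under multiplication by positive constants.

Let $B$ be the open unit ball and let $\Omega\supset B$. Define $\kappa_m(\Omega)$ as the supremum of all $\kappa\ge0$ for which there are $L\in\mathcal V_m(\Omega)$ and a unit vector $e$ with

$$|\nabla L|\le1,\qquad\langle L''e,e\rangle\le-\kappa\quad\text{on }B.\tag{17}$$

**Theorem 4.2.** *In every dimension,*

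$$\kappa_m(B)\le2\sqrt2\cdot4^{-m}\quad(m\ge1),\qquad\lim_{m\to\infty}4^m\kappa_m(B)=2\sqrt2.$$

*Proof.* Let $L\in\mathcal V_m(B)$ satisfy (17). For $0<\rho<1$, define $T>0$ by $2(T/2)^{2m}=\rho\,(2m)!$. To a continuous $y$ on $[-T,T]$ with $|y|\le\rho$, assign the solution of $(-1)^mz^{(2m)}=-\nabla L(y)$ that vanishes at the $2m$ Chebyshev nodes. By (7), $|z|\le\rho$. Schauder's theorem gives a solution of (16) on $[-T,T]$ with values in $B$.

Its second variation in the direction $g_m(t/T)e$ must be nonnegative. By (8) and (17), this gives

$$\kappa\le\frac{(2m)!\,b_m}{T^{2m}b_{2m}}=\frac{2\cdot4^{-m}}\rho\,\frac{b_m}{b_{2m}}.$$

The inequality $(1-t^2)^2\ge1-2t^2$ implies $b_{2m}\ge b_m/\sqrt2$. Letting $\rho\to1$ proves the upper bound.

For the lower bound, take $L(y)=y_1-\kappa|y|^2/2$ with $0<\kappa<1$. A solution of (16) on $[-T,T]$ with values in $B$ satisfies $|x_1^{(2m)}|\ge1-\kappa$. By (6),

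$$\frac{T^{2m}}{(2m)!}\le\frac{4^m}{2(1-\kappa)}.$$

Since $g_m\le1$, the estimates (9), the triangle inequality and scaling give

$$\|w\|_2^2\le\omega_m\frac{T^{2m}}{(2m)!}\|w^{(m)}\|_2^2,\qquad\omega_m=\Big(\sqrt{\frac{b_{2m}}{b_m}}+\frac1{\sqrt{2m+1}}\Big)^2\longrightarrow\frac1{\sqrt2},$$

for $w\in W_0^{m,2}(-T,T)$. This agrees with the eigenvalue asymptotics of [4].

Adding $w$ to the solution changes the cost by exactly $\frac12(\|w^{(m)}\|_2^2-\kappa\|w\|_2^2)$. Hence $L\in\mathcal V_m(B)$ when $\kappa/(1-\kappa)=2\cdot4^{-m}/\omega_m$. Dividing $L$ by $1+\kappa$, we obtain

$$\kappa_m(B)\ge\frac\kappa{1+\kappa}=(2\sqrt2+o(1))4^{-m}.\qquad\square$$

Finally, we show that exponentially small concavity is possible on the whole space. In particular, no finite set of orders can replace condition (b) of Theorem 4.1.

**Theorem 4.3.** *There are absolute constants $C_1,C_2$ such that, for every $N\ge1$, the function $L_{\varepsilon,K}$ with $K=C_1^N$ and $\varepsilon=C_2^{-N}$ belongs to $\mathcal V_m(\mathbb R)$ for all $m\le N$. Consequently, with an absolute constant $c>0$,*

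$$c^m\le\kappa_m(\mathbb R^n)\le2\sqrt2\cdot4^{-m}.$$

*Proof.* Let $I$ be an interval of length $d$. The Remez inequality [3] implies

$$\sup_I|P|\le(4d/|E|)^{l-1}\sup_E|P|$$

for $P\in\mathcal P_{l-1}$ and any set $E\subset I$ of positive measure. It follows that for $y\in W^{l,1}(I)$ and any measurable $G\subset I$ with $|G|\ge d/2$,

$$\sup_I|y|\le32^l\Big(\frac1d\int_G|y|\,dt+\frac{d^{l-1}}{l!}\int_I|y^{(l)}|\,dt\Big).\tag{18}$$

Indeed, $y$ differs from its Taylor polynomial by at most $d^{l-1}\|y^{(l)}\|_1/(l-1)!$. Apply the Remez inequality to this polynomial on the subset of $G$ where $|y|\le4d^{-1}\int_G|y|\,dt$, whose measure is at least $d/4$.

Let $m\le N$, let $\tilde x$ solve (16) on $[\alpha,\beta]$, and let $w\in W_0^{m,2}$. The increment of the cost is

$$\int_\alpha^\beta\Big[\frac12|w^{(m)}|^2+D(\tilde x,w)\Big]\,dt.$$

Let $I$ be a component of $\{|\tilde x|<K\}$, of length $d$, and put $G=\{t\in I:|\tilde x(t)|\ge3\}$. By (14), it suffices to prove

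$$\int_Iw^2\,dt\le C^m\Big(\int_I|w^{(m)}|^2\,dt+\int_Gw^2\,dt\Big)\tag{19}$$

with an absolute constant $C\ge1$, and then to take $C_2=80C$.

On $I$ we have $K\le|\tilde x^{(2m)}|\le3K$. By (6), $d^{2m}\le16^m(2m)!$, so $d^m/m!\le8^m$. If $I$ contains $\alpha$ or $\beta$, then (19) follows from Taylor's formula at that endpoint. If $|G|\ge d/2$, it follows from (18) with $l=m$ and the Cauchy-Schwarz inequality.

In the remaining case, $\sup_I|\tilde x|=K$ and $|I\setminus G|>d/2$. Put $l=2m$ and $\delta=d/(2l)$. Since $|I\setminus G|>l\delta$, some residue class modulo $\delta$ meets $I\setminus G$ in at least $l+1$ points. The divided difference of $\tilde x$ at $l+1$ such points gives

$$\frac K{l!}\le\sum_{i=0}^l\frac3{i!\,(l-i)!\,\delta^l}=\frac{3\cdot2^l}{l!\,\delta^l}.$$

Thus $Kd^l\le3(4l)^l\le3\cdot11^l\,l!$. Applying (18) to $\tilde x$ and the set $I\setminus G$, we get

$$K\le32^l(3+9\cdot11^l)\le12\cdot352^{2N}.$$

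This is impossible when $C_1=13\cdot352^2$. So (19) holds, and the first assertion is proved.

With $N=m$, the function $L_{\varepsilon,K}(y_1)/(3K)$ belongs to $\mathcal V_m(\mathbb R^n)$, because the problem splits into coordinates. It satisfies (17) with $\kappa=\varepsilon/(3K)\ge(3C_1C_2)^{-m}$. The upper bound follows from Theorem 4.2 by restriction to $B$. □

**Remark 4.4.** The exact constant $2\sqrt2$ is established only for potentials on the ball; Theorem 4.3 does not determine the exponential rate of $\kappa_m(\mathbb R^n)$. Likewise, Theorem 3.4 uses endpoint sets other than points, so it does not describe the classes $\mathcal S_m^0$ for $n\ge2$.

## References

[1] K. Atkinson, A. Sharma, A partial characterization of poised Hermite-Birkhoff interpolation problems, SIAM J. Numer. Anal. 6 (1969) 230–235.

[2] M.L. Bialy, R.S. MacKay, Variational properties of a nonlinear elliptic equation and rigidity, arXiv:math/9902016.

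[3] P. Borwein, T. Erdélyi, Polynomials and Polynomial Inequalities, Springer, 1995.

[4] A. Böttcher, H. Widom, From Toeplitz eigenvalues through Green's kernels to higher-order Wirtinger-Sobolev inequalities, Oper. Theory Adv. Appl. 171 (2006) 73–87.

[5] H.B. Curry, I.J. Schoenberg, On Pólya frequency functions IV: the fundamental spline functions and their limits, J. Analyse Math. 17 (1966) 71–107.

[6] G. Debreu, T.C. Koopmans, Additively decomposed quasiconvex functions, Math. Programming 24 (1982) 1–38.

[7] V.A. de Oliveira, G.N. Silva, On sufficient optimality conditions for multiobjective control problems, J. Global Optim. 64 (2016) 721–744.

[8] V.A. de Oliveira, G.N. Silva, M.A. Rojas-Medar, KT-invexity in optimal control problems, Nonlinear Anal. 71 (2009) 4790–4797.

[9] R.A. DeVore, G.G. Lorentz, Constructive Approximation, Springer, 1993.

[10] E. Hopf, Closed surfaces without conjugate points, Proc. Nat. Acad. Sci. USA 34 (1948) 47–51.

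[11] S. Karlin, Interpolation properties of generalized perfect splines and the solutions of certain extremal problems. I, Trans. Amer. Math. Soc. 206 (1975) 25–66.

[12] E. Katzav, M. Adda-Bedia, The spectrum of large powers of the Laplacian in bounded domains, arXiv:0711.2518.

[13] E.N. Mahmudov, Optimization of Lagrange problem with higher order differential inclusions and endpoint constraints, Filomat 32 (2018) 2367–2382.

[14] O.L. Mangasarian, Sufficient conditions for the optimal control of nonlinear systems, SIAM J. Control 4 (1966) 139–152.

[15] C.A. Micchelli, T.J. Rivlin, S. Winograd, The optimal recovery of smooth functions, Numer. Math. 26 (1976) 191–200.

[16] R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
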